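\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Absolute moments of bounded independent sums against the fair coin:
the sharp constant for orders $r\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a centred sum of independent random variables, the $j$th of which lies in an
interval of length $2a_j$, and let $R=\sum a_j\eps_j$ be the Rademacher sum with the same
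ranges. For every real $r\ge3$ we prove that $\E|S|^r\le C_r\,\E|R|^r$, where
$C_r=2^r\max_{p+q=1}(pq^r+qp^r)$, with $p,q\ge0$, is the best constant for a single summand.
Since $C_3=1$, fair coins maximise the third absolute central moment for every number of
summands and every choice of ranges, and they are the only maximisers. No symmetry or
common distribution is assumed. Among positive orders, the inequality with constant one
holds for all such sums only at orders two and three.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_N$ be independent, with $X_j$ confined to a closed interval of length
$2a_j>0$, and put
\[
	S:=\sum_{j=1}^N(X_j-\E X_j),\qquad R:=\sum_{j=1}^Na_j\eps_j,
\]
where the $\eps_j$ are independent symmetric signs. The model case is $S=\Bin(N,p)-Np$.
Elezovi\'c \cite{elezovic} reduces each odd absolute moment of that variable to central
masses and tails, and shows that every tail carries the factor $q-p$, where $q=1-p$. A bias
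therefore creates terms which the fair coin does not have, while it also lowers the variance.
Which effect wins, and by how much can a bias raise an absolute moment? We allow each summand
its own range and its own law, and ask for the least $C$ such that always
\begin{equation}\label{eq:question}
	\E|S|^r\le C\,\E|R|^r .
\end{equation}

For $r\ge1$, symmetrisation and contraction \cite{ledoux_talagrand} give $C=2^r$. For $N=1$
the best constant is
\begin{equation}\label{eq:Cr}
	C_r:=2^r\max_{0\le p\le1}\,(pq^r+qp^r),
\end{equation}
see \cite{egozcue}. One has $C_r=1$ for $r\le3$ and $C_r>1$ for $r>3$; further $C_4=\frac43$,
$C_5=2.146\ldots$, and $C_r\sim2^r/(er)$. For the binomial, Jennings-Shaffer, Skinner and
Waymire \cite{jsw} show that a fixed even moment is largest at $p=\frac12$ once $N$ is large.
At $r=2$ and $r=4$ the problem \eqref{eq:question} is solved by expanding the power. We have
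not found its solution in the literature at any other order.

Our first result, proved in Section~\ref{sec:cubic}, is that at order three a bias never helps:
\begin{equation}\label{eq:cubic}
	\E|S|^3\le\E|R|^3,
\end{equation}
with equality only when every $X_j$ is a fair coin on the endpoints of its interval. The
classical constant $8$ thus drops to $1$. The difficulty is that the skewness of a coin is of
first order in $q-p$, whereas its loss of variance is of second order. Making a single coin
fair can therefore move the moment the wrong way. We treat all the coins together. Skewness
then acts only through pairs of summands, and a Littlewood--Offord estimate shows that the
pairs cannot make up for the lost variance. The same argument covers $3\le r\le4$.

Our second result, completed in Section~\ref{sec:ladder}, is that for every real $r\ge3$ the
best constant in \eqref{eq:question} is the one-summand constant $C_r$. We prove the stronger
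inequality
\begin{equation}\label{eq:main}
	\E|y\eps_0+S|^r\le\E|y\eps_0+\lambda_rR|^r
	\qquad(y\in\mathbb R),\qquad\lambda_r:=C_r^{1/r},
\end{equation}
where $\eps_0$ is a further independent sign. The extra term makes it possible to pass from
order $r-2$ to order $r$. This step is a weighted counterpart of the reduction by two degrees
in \cite[\S3]{elezovic}.

Section~\ref{sec:consequences} gives the exact worst-case cubic error of a sample mean and a
version with vector coefficients. It also shows that the constant $C_r$ fails for $0<r<3$,
$r\ne2$. Earlier comparison inequalities, and the sources of the tools we use, are discussed
in Remarks~\ref{rem:tools} and~\ref{rem:lit}.

In what follows $\eps$ is a symmetric sign, $U$ is uniform on $[-1,1]$, and distinct random
variables in one expression are independent. For $m=q-p\in[-1,1]$, the centred coin $\xi_m$
equals $m+1$ with probability $p=\frac{1-m}2$ and $m-1$ with probability $q=\frac{1+m}2$.
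With a weighted coin $a\xi_m$ we associate
\[
	b:=a\sqrt{1-m^2},\qquad\mu:=a|m|,
\]
so that $b^2$ is its variance and $a^2=b^2+\mu^2$. We often use that $\E\phi(W+a\eps)$ is
nondecreasing in $a\ge0$ when $\phi$ is convex.

\section{Moving a single coin}\label{sec:one}

The variable $X_j-\E X_j$ lies in $[a_j(m_j-1),a_j(m_j+1)]$ for some $m_j\in[-1,1]$. Bounding
a convex function $\phi$ by its chord, as in \cite{hoeffding}, gives
\begin{equation}\label{eq:chord}
	\E\phi(X_j-\E X_j)\le\E\phi(a_j\xi_{m_j}).
\end{equation}
For strictly convex $\phi$ the inequality is strict unless $X_j$ is carried by the endpoints.
For upper bounds of order $r\ge1$ we may therefore assume that $S=\sum a_j\xi_{m_j}$.

The constant \eqref{eq:Cr} is the maximum over $m$ of
\begin{equation}\label{eq:onecoin}
	\E|\xi_m|^r=\frac{1-m}2(1+m)^r+\frac{1+m}2(1-m)^r .
\end{equation}
Hence $\lambda_r$ is nondecreasing, $1\le\lambda_r\le2$, and $\log C_r$ is convex in $r$. For
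$r=3,4,6$ the expression \eqref{eq:onecoin} equals $1-m^4$, $(1-m^2)(1+3m^2)$ and
$(1-m^2)(1+10m^2+5m^4)$ respectively. Taking $m^2=\frac12$ in the last one, we get
\begin{equation}\label{eq:values}
	C_3=1,\qquad C_4=\tfrac43,\qquad C_6\ge\tfrac{29}8 .
\end{equation}
Also $\E|\xi_m|^r=1+\frac12r(r-3)m^2+O(m^4)$, so $C_r>1$ for $r>3$.

\begin{lemma}[Lowering the order by two]\label{lem:deriv}
Let $\phi\in C^2(\mathbb R)$ and $F(a,m):=\E\phi(a\xi_m)$. Then
\begin{align}
	\partial_aF&=a(1-m^2)\,\E\phi''\bigl(a(U+m)\bigr),\label{eq:da}\\
	\partial_mF&=a^2\,\E\bigl[(U-m)\,\phi''\bigl(a(U+m)\bigr)\bigr].\label{eq:dm}
\end{align}
\end{lemma}

\begin{proof}
Put $g(u)=\phi(a(u+m))$, so that $F=\frac{1-m}2g(1)+\frac{1+m}2g(-1)$. Differentiate, and use
$2\E g''(U)=g'(1)-g'(-1)$ and $2\E[Ug''(U)]=g'(1)+g'(-1)-g(1)+g(-1)$.
\end{proof}

Formula \eqref{eq:da} is the zero-bias identity of Goldstein and Reinert
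\cite{goldstein_reinert} for a two-point law. The next lemma controls \eqref{eq:dm}.

\begin{lemma}\label{lem:tilt}
Let $r\ge2$ and $\tau_r:=\frac65(1-\frac2r)$. For every real $w$,
\[
	\bigl|\E\bigl[U|w+U|^{r-2}\bigr]\bigr|\le\tau_r\,\E|w+U|^{r-2}.
\]
\end{lemma}

\begin{proof}
By symmetry and continuity take $w\ge0$, $w\ne1$. The quotient of the two expectations is
then nonnegative. With $k=r-1$, integration shows that it equals
\[
	\frac{k\tanh kz-\tanh z}{r}\quad(w=\tanh z),\qquad
	\frac{k\coth kz-\coth z}{r}\quad(w=\coth z).
\]
The second expression is at most $(k-1)/r$, because $k(\coth kz-1)$ decreases in $k$. The
numerator of the first is $\int_1^kh(tz)\,dt$, where $h(v)=\tanh v+v/\cosh^2v$. The maximum
of $h$ is taken at the positive root $v_0$ of $v\tanh v=1$, and $h(v_0)=v_0$. Finally
$v_0<\frac65$, since $e^{12/5}>11$.
\end{proof}

\begin{proposition}\label{prop:one}
Let $2\le r\le4$, $a>0$, and let $W$ be a bounded random variable.
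\begin{enumerate}
\item[(i)] $\E|W+a\xi_m|^r$ is strictly decreasing in $m\in[\frac35,1]$ and strictly
increasing in $m\in[-1,-\frac35]$.
\item[(ii)] $\E|W+a\xi_m|^r\le\E|W+\lambda_{r+2}\,a\eps|^r$ for all $m\in[-1,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
Changing $(W,m)$ to $(-W,-m)$ if necessary, take $m\ge0$. Let $\phi(u)=\E|W+u|^r$ and
$\tau=\tau_r\le\frac35$. The two lemmas, the second applied conditionally on $W$, give
\begin{equation}\label{eq:flow}
	\partial_mF\le\frac{\tau-m}{1-m^2}\,a\,\partial_aF,\qquad\partial_aF>0\qquad(0\le m<1).
\end{equation}
This proves (i), and reduces (ii) to the case $m\le\tau$. For $0\le u\le m$ put
$a(u)=a\exp\int_u^m\frac{\tau-v}{1-v^2}\,dv$. By \eqref{eq:flow}, $F(a(u),u)$ is
nonincreasing in $u$. Consequently
\[
	F(a,m)\le F\bigl(ae^{I(\tau)},0\bigr),\qquad
	I(\tau):=\int_0^\tau\frac{\tau-v}{1-v^2}\,dv .
\]
The function $I$ is convex, $I(0)=0$ and $I(\frac35)=\frac35\log2+\log\frac45<0.195$. Hence
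$I(\tau)\le0.39(1-\frac2r)$. On the other hand, $m=\frac35$ in \eqref{eq:onecoin} gives
$C_{r+2}\ge\frac15(\frac85)^{r+2}$, so $\log\lambda_{r+2}\ge0.47-1.61/(r+2)$. Therefore
\[
	\log\lambda_{r+2}-I(\tau)\ge\frac{0.08r^2-0.67r+1.56}{r(r+2)}>0,
\]
the numerator having negative discriminant.
\end{proof}

\section{Orders between three and four}\label{sec:cubic}

In this section $3\le r\le4$, $f(u)=|u|^r$, and
\begin{equation}\label{eq:c}
	\alpha:=r-3,\qquad\delta:=4-r,\qquad
	c:=\frac{\delta}{2+\delta}=\frac\delta3+\frac{\alpha\delta}{3(2+\delta)} .
\end{equation}
Thus $\alpha+\delta=1$, and the cubic case is $\alpha=0$. We measure the asymmetry of the
coin $a\xi_m$ by
\[
	x:=\mu\,(b/a)^{\delta/2}.
\]
The plan is to bound from below the gain from making one coin fair among fair coins, to bound
from above the interaction of two biased coins, and to compare the two resulting quadratic
forms in the $x_j$.

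For the gain we need the functions
\[
	\Theta(w,u):=\E f(w+u\eps)-f(w)-f(u),\qquad
	\Gamma(w,u):=(w\vee u)^{-\delta}\Bigl(1-c\,\frac{w\wedge u}{w\vee u}\Bigr),
\]
the second for $w,u\ge0$ not both zero. Both are symmetric and homogeneous, and $\Theta$ is
even in each variable. The function $w\mapsto\Gamma(w,1)$ is affine on $[0,1]$ and has slope
$-c$ on both sides of $1$. For $w>1$ its second derivative is
$\delta(1+\delta)w^{-\delta-3}(w-1)$. So it is convex and, being bounded, nonincreasing.
Since $u^\delta\Gamma(w,u)=\Gamma(w/u,1)$, it follows that
\begin{equation}\label{eq:Gamma}
	u^\delta\Gamma(w,u)\ \text{is nondecreasing in }u,\qquad
	w^\delta\Gamma(w,u)\ \text{is nondecreasing in }w .
\end{equation}

\begin{lemma}[The gain]\label{lem:gain}
Let $W$ be a Rademacher sum of variance $\sigma^2>0$, and let $a>0$, $|m|<1$. Then
\[
	\E\Theta(W,a)-\E\Theta(W,a\xi_m)\ge\binom r2x^2\sigma^2\,\Gamma\bigl(\tfrac85\sigma,b\bigr).
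\]
\end{lemma}

\begin{proof}
\emph{A concavity.} Fix $w\ge0$ and let
$\Phi(u)=\partial_u^2\Theta(w,u)=\E f''(u+w\eps)-f''(u)$. The function $f'''$ is odd, and it
is concave and subadditive on $(0,\infty)$. Hence $f'''(u+w)+f'''(u-w)\le2f'''(u)$, by
concavity when $u>w$ and by subadditivity when $0<u<w$. So $\Phi$ is nonincreasing on
$[0,\infty)$. The function $\theta(u)=\Theta(w,u)/u$ has derivative
$\int_0^1v\Phi(vu)\,dv$, and is therefore concave on $(0,\infty)$. This gives
\begin{equation}\label{eq:concave}
	\E\Theta(w,a\xi_m)=(1-m^2)\,a\,\frac{\theta(a+\mu)+\theta(a-\mu)}2
	\le(1-m^2)\,\Theta(w,a).
\end{equation}

\emph{A minorant.} We claim that for $w\ge0$
\begin{equation}\label{eq:minorant}
	\Theta(w,a)\ge\binom r2w^2a^2\,\Gamma(w,a).
\end{equation}
By symmetry and homogeneity take $w=1$ and $a=v\in(0,1]$. All the coefficients
$\binom r{2l}$ are nonnegative, so $\Theta(1,v)\ge\binom r2v^2+\binom r4v^4-v^r$. Since
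$v^r\le v^3(\delta+\alpha v)$, it suffices that
\[
	(\delta+\alpha v)\Big/\binom r2\le c+\frac{(2-\delta)\alpha}{12}\,v .
\]
Both sides are affine in $v$. At $v=0$ the left side is at most $\delta/3\le c$. At $v=1$ the
left side is at most $\frac\delta3+\frac\alpha6$, because $1/\binom r2$ is convex in $r$. By
\eqref{eq:c} the right side is then at least
$\frac\delta3+\frac{\alpha\delta}9+\frac\alpha6-\frac{\alpha\delta}{12}$. This proves
\eqref{eq:minorant}.

\emph{Averaging.} The sharp Khinchin inequality of order three \cite{whittle,haagerup} states
that $\E|W|^3\le\sqrt{8/\pi}\,\sigma^3$, and $\sqrt{8/\pi}<\frac85$. Jensen's inequality for
the probability with density $W^2/\sigma^2$ now yields
$\E[W^2\Gamma(|W|,a)]\ge\sigma^2\Gamma(\frac85\sigma,a)$. By \eqref{eq:concave} and
\eqref{eq:minorant}, the quantity in the lemma is at least
$\binom r2\mu^2\sigma^2\Gamma(\frac85\sigma,a)$. Finally
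$\Gamma(\frac85\sigma,a)\ge(b/a)^\delta\Gamma(\frac85\sigma,b)$ by \eqref{eq:Gamma}.
\end{proof}

To estimate interactions we compare each coin with the fair coin of the same variance. Let
$P$ be the law of $a\xi_m$, let $Q$ be the law of $b\eps$, and put
\[
	\Delta:=P-Q,\qquad H(u):=\Delta\bigl((u,\infty)\bigr),\qquad
	L(u):=\frac12\int(v-u)_+^2\,\Delta(dv).
\]
Then $L''=H$ and $H'=-\Delta$. As $\Delta$ annihilates quadratic polynomials, $H$ and $L$ have
compact support. A set of reals is called $d$-separated if its points are at mutual distance
at least $d$.

\begin{lemma}[The kernels]\label{lem:kernel}
Let $0<|m|\le\frac35$ and $\nu:=\mu\sqrt{b/a}$.
\begin{enumerate}
\item[(i)] $L$ has constant sign, $\int|L|=\frac13\mu b^2$, and $\int H_+=\int H_-\le|m|b$.
\item[(ii)] The sum of the values of $|L|$ on any $2b$-separated set is at most $\frac14\nu b$.
\end{enumerate}
\end{lemma}

\begin{proof}
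Changing the sign of $m$ turns $L(u),H(u)$ into $-L(-u),-H(-u)$ almost everywhere. So take
$m>0$, and scale to $b=1$. Put $k=\sqrt{(1+m)/(1-m)}\in(1,2]$. The coin equals $k$ with
probability $p=1/(1+k^2)$ and $-1/k$ otherwise, whence
\begin{equation}\label{eq:H}
	H=\tfrac12\,\mathbf 1_{[-1,-1/k)}-\tfrac m2\,\mathbf 1_{[-1/k,1)}+p\,\mathbf 1_{[1,k)} .
\end{equation}
The $C^1$ function $L$ vanishes outside $(-1,k)$, and inside it is successively convex, concave
and convex. Hence $L\ge0$. Moreover $\int L=\frac16\int v^3\Delta(dv)=\frac13\mu$, while
$\int H=0$ and $\int H_-=\frac m2(1+\frac1k)\le m$. This proves (i).

On $[-1/k,1]$ we have $2L(u)=p(k-u)^2-\frac12(1-u)^2$. Thus $L$ increases up to
$u_*=\frac{k-1}{k+1}>0$, decreases afterwards, and
\[
	\max L=\frac{k-1}{2(k+1)}=\frac{\mu}{2(1+a)}\le\frac\mu{4\sqrt a}=\frac\nu4 .
\]
A $2$-separated set has at most two points in $(-1,k)$. If there are two, the smaller one, $u$,
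lies in $[-1,0]$, and the sum is at most $\Pi(u):=L(u)+L(u+2)$. By \eqref{eq:H}, $\Pi''$ is
nonincreasing on $[-1,0]$, so $\Pi'$ is concave there. Also $\Pi'(0)=L'(0)>0$. The subset of
$[-1,0]$ where $\Pi'>0$ is therefore an interval ending at $0$, and $\Pi$ is largest at an
endpoint. But $\Pi(-1)=L(1)$ and $\Pi(0)=L(0)$ are both at most $\max L$.
\end{proof}

Now consider $N\ge2$ coins with $|m_j|\le\frac35$, numbered so that $b_1\ge\dots\ge b_N$.
Products of measures will mean convolutions. Expand $\prod(Q_l+\Delta_l)$ and group the terms
by the first two places at which a factor $\Delta$ occurs. This gives
\begin{equation}\label{eq:expand}
	\prod_lP_l=\prod_lQ_l+\sum_j\Delta_j\prod_{l\ne j}Q_l+\sum_{i<j}\Delta_i\Delta_j\pi_{ij},
	\qquad
	\pi_{ij}:=\prod_{\substack{l<j\\ l\ne i}}Q_l\prod_{l>j}P_l .
\end{equation}
The point of this grouping is that $\pi_{ij}$ contains $j-2$ \emph{fair} coins of size at
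least $b_j$. Set $E_{ij}:=\int f\,d(\Delta_i\Delta_j\pi_{ij})$ and
\[
	\beta_2:=\frac34,\qquad
	\beta_j:=2^{2-j}\binom{j-2}{\lfloor j/2\rfloor-1}\quad(j\ge3).
\]

\begin{lemma}[The interaction]\label{lem:pair}
For $i<j$,
\[
	|E_{ij}|\le\binom r2(1+\alpha)\,x_ix_j\,\bigl(\tfrac23b_j^2\bigr)^\alpha(\beta_jb_j)^\delta .
\]
\end{lemma}

\begin{proof}
We may assume $m_im_j\ne0$. Let $G_\pm=(H_i)_\pm*|L_j|*\pi_{ij}$. These are continuous
nonnegative functions, and $\Delta_i\Delta_j\pi_{ij}$ is, up to sign, the fourth derivative
of $G_+-G_-$. Since $f'''$ is nondecreasing, integration by parts gives
\[
	|E_{ij}|\le\max_\pm\int G_\pm\,df'''.
\]
We claim that
\begin{equation}\label{eq:AB}
	\int G_\pm\le A:=\tfrac13|m_i|b_i\,\mu_jb_j^2,\qquad
	\sup G_\pm\le B:=\tfrac14|m_i|b_i\,\beta_j\nu_jb_j .
\end{equation}
The first bound is Lemma~\ref{lem:kernel}(i).

\emph{The second bound for $j\ge3$.} The cube $\{-1,1\}^{j-2}$ can be partitioned into
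$2^{j-2}\beta_j$ chains for the coordinatewise order \cite{debruijn}. Along a chain, the values
of $\sum_{l<j,\,l\ne i}b_l\eps_l$ are $2b_j$-separated. Lemma~\ref{lem:kernel}(ii) thus gives
$|L_j|*\pi_{ij}\le\frac14\beta_j\nu_jb_j$, and we convolve with $(H_i)_\pm$.

\emph{The second bound for $j=2$.} By reflection take $m_1>0$, and scale to $b_1=1$. Since
$(H_1)_-\le m_1/2$, $b_2\le1$ and $\mu_2\le\sqrt{5/4}\,\nu_2$,
\[
	G_-\le\tfrac16m_1\mu_2b_2^2\le\tfrac{\sqrt5}{12}\,m_1\nu_2b_2\le\tfrac3{16}\,m_1\nu_2b_2=B .
\]
For $G_+$, parametrise the two intervals carrying $(H_1)_+$ in \eqref{eq:H} by
$-1+(1-\frac1k)v$ and $1+(k-1)v$, with $0\le v\le1$. Corresponding points are at distance at
least $2\ge2b_2$. The masses of the two intervals satisfy
$p(k-1)\le\frac{k-1}{2k}\le\frac{m_1}2$. Lemma~\ref{lem:kernel}(ii), applied for each $v$,
gives $G_+\le\frac18m_1\nu_2b_2\le B$.

\emph{Conclusion.} For $\alpha>0$ we have
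$df'''=r(r-1)(1+\alpha)\,\alpha|u|^{\alpha-1}du$. This density is nonincreasing in $|u|$, so
under the constraints \eqref{eq:AB} the integral is largest for $B\,\mathbf 1_{|u|\le A/(2B)}$.
Hence
\[
	|E_{ij}|\le r(r-1)(1+\alpha)\,A^\alpha(2B)^\delta .
\]
For $\alpha=0$ the measure $df'''$ is a mass $12$ at the origin, and the same bound holds. It
remains to note that $\mu_j^\alpha\nu_j^\delta=x_j$ and $|m_i|b_i=\mu_ib_i/a_i\le x_i$.
\end{proof}

\begin{lemma}[The gains exceed the interactions]\label{lem:form}
Let $N\ge2$, $b_1\ge\dots\ge b_N>0$ and $\sigma_j^2:=\sum_{l\ne j}b_l^2$. For all
$x_1,\dots,x_N\ge0$,
\begin{equation}\label{eq:form}
	(1+\alpha)\sum_{i<j}x_ix_j\bigl(\tfrac23b_j^2\bigr)^\alpha(\beta_jb_j)^\delta
	\le\sum_jx_j^2\sigma_j^2\,\Gamma\bigl(\tfrac85\sigma_j,b_j\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Normalisation.} Both sides have degree $2-\delta$ in the $b_j$, so take $\sigma_1=1$. Put
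\[
	t=\tfrac85,\qquad\rho=b_1\vee1,\qquad u_j=b_j\wedge1,\qquad
	d_j=\Gamma(t,u_j)=t^{-\delta}(1-cu_j/t).
\]
For $j\ge2$ we have $u_j=b_j$ and $\sigma_j\ge\rho$. By \eqref{eq:Gamma}, the coefficient of
$x_1^2$ on the right of \eqref{eq:form} is at least $\rho^{-\delta}d_1$. For $j\ge2$, that of
$x_j^2$ is at least $\sigma_j^{2-\delta}d_j\ge\rho^\delta d_j$. Multiplying $x_1$ by
$\rho^{-\delta/2}$ and the other $x_j$ by $\rho^{\delta/2}$ decreases no product $x_ix_j$ with
$i<j$. It is therefore enough to prove \eqref{eq:form} with $\sum d_jx_j^2$ on the right.

Let $w_j=x_j^2$, assume $\sum w_j=1$, and put $z=(\sum w_j^2)^{1/2}$. As $\sum u_j^2\le2$,
\begin{equation}\label{eq:v}
	\sum_jd_jx_j^2=t^{-\delta}(1-cv),\qquad
	v:=\frac1t\sum_jw_ju_j\le\tfrac58\min(1,\sqrt2\,z).
\end{equation}

\emph{The two extreme forms.} Define $A_1=\sum_{i<j}b_j^2x_ix_j$ and
$A_0=\sum_{i<j}\beta_jb_jx_ix_j$. From $2x_ix_j\le w_i+w_j$ and the ordering of the $b_j$,
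\[
	2A_1\le\sum_lw_l\Bigl[(l-1)b_l^2+\sum_{j>l}b_j^2\Bigr]\le1 .
\]
With $\omega_j=(j-1)\beta_j^2$, two applications of the Cauchy--Schwarz inequality give
\[
	A_0^2\le\sum_{j\ge2}\beta_j^2w_j\Bigl(\sum_{i<j}x_i\Bigr)^2\le\sum_{i<j}\omega_jw_iw_j .
\]
The numbers $\omega_2,\dots,\omega_6$ are
$\frac9{16},\frac12,\frac34,\frac9{16},\frac{45}{64}$. For even $j\ge4$ one has
$\omega_{j-1}<\omega_j$ and $\omega_{j+2}=(1-j^{-2})\omega_j$. So $\omega_j\le\frac{45}{64}$,
except that $\omega_4=\frac{45}{64}+\frac3{64}$. Reading $w_j=0$ for $j>N$, we have
$w_4(w_1+w_2+w_3)\le\frac{\sqrt3}2z^2$, and hence
\[
	t^2A_0^2\le\frac{64}{25}\Bigl[\frac{45}{128}(1-z^2)+\frac{3\sqrt3}{128}z^2\Bigr]
	\le\frac9{10}\Bigl(1-\frac78z^2\Bigr).
\]
By \eqref{eq:v} and Cauchy--Schwarz once more,
\[
	tA_0+\frac v3\le\sqrt{\frac9{10}}\sqrt{1-\frac78z^2}+\frac{5\sqrt2}{24}\,z
	\le\sqrt{\frac9{10}+\frac{25}{252}}<1 .
\]
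This already proves the lemma for $r=3$.

\emph{Interpolation.} By H\"older's inequality, the left side of \eqref{eq:form} is at most
\[
	(1+\alpha)\bigl(\tfrac23A_1\bigr)^\alpha A_0^\delta
	\le t^{-\delta}(1+\alpha)3^{-\alpha}\Bigl(1-\frac v3\Bigr)^\delta .
\]
Here $(1+\alpha)3^{-\alpha}\le(e/3)^\alpha\le1-\frac\alpha{11}$ and
$(1-\frac v3)^\delta\le1-\frac{\delta v}3$. Using $v\le\frac58$ and \eqref{eq:c},
\[
	\Bigl(1-\frac\alpha{11}\Bigr)\Bigl(1-\frac{\delta v}3\Bigr)
	\le1-\frac{\delta v}3-\frac{19\alpha}{264}
	\le1-\frac{\delta v}3-\frac{5\alpha}{72}\le1-cv .
\]
In view of \eqref{eq:v}, the proof is complete.
\end{proof}

\begin{theorem}\label{thm:cubic}
Let $X_1,\dots,X_N$ be independent, with $X_j$ in a closed interval of length $2a_j>0$. For
$3\le r\le4$ and $y\in\mathbb R$,
\begin{equation}\label{eq:additive}
	\E|y\eps_0+S|^r\le\E|y\eps_0+R|^r+(C_r-1)\sum_{j=1}^Na_j^r
	\le\E|y\eps_0+\lambda_rR|^r .
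\end{equation}
In particular $\E|S|^3\le\E|R|^3$. Equality holds here if and only if each $X_j$ takes each
endpoint of its interval with probability $\frac12$.
\end{theorem}

\begin{proof}
We first show that if $S=\sum a_j\xi_{m_j}$ with all $|m_j|\le\frac35$, then
\begin{equation}\label{eq:interaction}
	\E f(S)-\sum_j\E f(a_j\xi_{m_j})\le\E f(R)-\sum_ja_j^r .
\end{equation}
For $N=1$ both sides vanish. Let $N\ge2$, order the $b_j$ as above, and put
$W_j=\sum_{l\ne j}b_l\eps_l$ and $R_b=\sum_lb_l\eps_l$. By \eqref{eq:expand},
\[
	\E f(S)-\E f(R_b)
	=\sum_j\bigl[\E f(W_j+a_j\xi_{m_j})-\E f(W_j+b_j\eps_j)\bigr]+\sum_{i<j}E_{ij}.
\]
Since $f''$ is convex, so is $g_j(w)=\E f(w+a_j\eps)-\E f(w+b_j\eps)$. Raise the coefficients
of $R_b$ from $b_j$ to $a_j$ one at a time. The $j$th increment of $\E f$ is the mean of $g_j$
at a Rademacher sum whose coefficients are at least those of $W_j$. It is therefore at least
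$\E g_j(W_j)$, and
\[
	\E f(R)-\E f(R_b)\ge\sum_j\bigl[\E f(W_j+a_j\eps_j)-\E f(W_j+b_j\eps_j)\bigr].
\]
As $W_j$ is symmetric, $\E f(W_j+Y)=\E f(W_j)+\E f(Y)+\E\Theta(W_j,Y)$ for every bounded $Y$
independent of it. Subtracting the last two displays, we find that the right side of
\eqref{eq:interaction} minus the left side is at least
\[
	\sum_j\bigl[\E\Theta(W_j,a_j)-\E\Theta(W_j,a_j\xi_{m_j})\bigr]-\sum_{i<j}E_{ij}.
\]
This is nonnegative by Lemmas~\ref{lem:gain}, \ref{lem:pair} and~\ref{lem:form}.

For general $X_j$, inequality \eqref{eq:chord} and Proposition~\ref{prop:one}(i) replace the
summands by coins with $|m_j|\le\frac35$ without decreasing $\E|y\eps_0+S|^r$. Apply
\eqref{eq:interaction}, with $|y|\eps_0$ as an additional fair coin if $y\ne0$. Since
$\E f(a_j\xi_{m_j})\le C_ra_j^r$, the first inequality in \eqref{eq:additive} follows.

By \eqref{eq:da}, the derivative of $\E|y\eps_0+R|^r-\sum a_l^r$ with respect to $a_j$ is
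\[
	r(r-1)a_j\bigl[\E|W+a_jU|^{r-2}-\E|a_jU|^{r-2}\bigr],
\]
where $W$ is the sum of the other terms. It is nonnegative by Jensen's inequality. Increasing
every $a_j$ to $\lambda_ra_j$ gives the second inequality in \eqref{eq:additive}.

Finally let $r=3$ and $y=0$. Each of the two replacements above strictly increases the moment
whenever it changes a law. After them, \eqref{eq:interaction} reads
$\E|S|^3\le\E|R|^3-\sum a_j^3m_j^4$. Equality therefore requires that no law was changed and
that all $m_j=0$. The converse is clear.
\end{proof}

\begin{remark}[Independence is needed]\label{rem:martingale}
For $y\ge1$ and small $m>0$,
\[
	\E|y+\xi_m|^3=y^3+3y(1-m^2)+2m(1-m^2)>y^3+3y=\E|y+\eps|^3 .
\]
So there is no cubic comparison conditionally on the other summands. The two-step martingale
$y\eps_0+\eps_0\xi_m$ also shows that \eqref{eq:cubic} fails for martingales whose increments
have conditional ranges $2a_j$, unlike Hoeffding's exponential bound.
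\end{remark}

\begin{remark}[Sources of the tools]\label{rem:tools}
The comparison with fair coins of equal variance is the subject of Mattner and Shevtsova
\cite[Thm 1.2]{mattner_shevtsova}. For coins their theorem yields
$\E|S|^3\le\E|R_b|^3+2\sum\mu_jb_j^2$. This is the closest earlier estimate to
\eqref{eq:cubic} that we know. Its error is linear in the biases, while $\E|R|^3-\E|R_b|^3$
is quadratic, so it does not give \eqref{eq:cubic} near the fair coin. The second-order
expansion \eqref{eq:expand} removes the linear error. Concavity of $\Theta$ in the square of one
argument is used for symmetric summands by Utev \cite{utev} and by Figiel et al.\
\cite{figiel}; inequality \eqref{eq:concave} is a variant suited to a fixed range. The use of
the order structure of the cube in Lemma~\ref{lem:pair} is Erd\H os's idea for the
Littlewood--Offord problem \cite{erdos}.
\end{remark}

\section{Climbing above order four}\label{sec:ladder}

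For $r>4$ we shrink the smallest summand to zero. By \eqref{eq:da}, the rate of change of the
$r$th moment is a moment of order $s=r-2$, and the following estimate is what is required.

\begin{lemma}\label{lem:step}
Let $r>4$, $s=r-2$, $S'=\sum a_j\xi_{m_j}$ and $R'=\sum a_j\eps_j$, with $\max a_j\ge1$. If
$r>6$, assume that \eqref{eq:main} holds at order $s$. Then for $|m|\le1$
\begin{equation}\label{eq:step}
	(1-m^2)\,\E|S'+U+m|^s\le C_r\,\E|R'+U|^s .
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=S'+U+m$. By reflection take $m\ge0$.

\emph{The case $r\le6$.} Put $B=\frac13+\sum b_j^2$, $M=\sum\mu_j^2$ and
$V=B+M=\E(R'+U)^2\ge1$. The third cumulant of $a_j\xi_{m_j}$ is $\pm2\mu_jb_j^2$, and its
fourth is $4\mu_j^2b_j^2-2b_j^4$. The fourth cumulant of $U$ is negative. Since
$8m\mu_jb_j^2\le2b_j^4+8m^2\mu_j^2$,
\[
\begin{aligned}
	\E Z^4&\le3B^2+\sum_j\bigl(4\mu_j^2b_j^2-2b_j^4+8m\mu_jb_j^2\bigr)+6m^2B+m^4\\
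	&\le3B^2+4BM+8m^2M+6m^2B+m^4\le3(V+m^2)^2 .
\end{aligned}
\]
Also $\E Z^2\le V+m^2$. H\"older's inequality, with $2<s\le4$ and $V\ge1$, gives
\[
	(1-m^2)\,\E|Z|^s\le(1-m^2)(1+m^2)^2\,3^{s/2-1}V^{s/2}
	\le\tfrac{32}{27}\,3^{s/2-1}\,\E|R'+U|^s .
\]
Evaluating \eqref{eq:onecoin} at the bias $\sqrt3-1$ shows that
$C_r\ge\frac92(2-\sqrt3)\,3^{s/2-1}$. As $\frac92(2-\sqrt3)>\frac65>\frac{32}{27}$, we obtain
\eqref{eq:step}.

\emph{The case $r>6$.} Put $\lambda=\lambda_s$, $\eta=1+m$ and $K=\|R'+U\|_s$. The variable
$\lambda U$ is a mixture of variables $y\eps_0$. Hence the hypothesis, and Jensen's
inequality together with $\max a_j\ge1$, give respectively
\begin{equation}\label{eq:K}
	\|S'+\lambda U\|_s\le\lambda K,\qquad \|1+U\|_s=\|\eps+U\|_s\le K .
\end{equation}
If $\eta\le\lambda$, the density of $U+m$ is at most $\lambda$ times that of $\lambda U$. Then
$\E|Z|^s\le\lambda^{s+1}K^s\le C_rK^s$.

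Suppose that $\eta>\lambda$, and put $z=(\lambda+\eta)/2$. The variable
$U^*=\lambda U+(z-\lambda)(1+U)$ is uniform on $[-\lambda,\eta]$, so the density of $U+m$ is at
most $z$ times that of $U^*$. By Minkowski's inequality and \eqref{eq:K},
$\|S'+U^*\|_s\le zK$. Thus the left side of \eqref{eq:step} is at most
$\eta(2-\eta)z^{s+1}K^s$.

On $[1,2]$ we have $(1+u)/2\le u^{3/5}$, by concavity and the values at the endpoints. Hence
$z/\lambda\le(\eta/\lambda)^{3/5}$. By \eqref{eq:onecoin}, $(2-\eta)(\eta/\lambda)^s\le2$.
Using also $z\le\eta$, we get
\[
	\frac{\eta(2-\eta)z^{s+1}}{C_s}\le2^{3/5}\eta^2(2-\eta)^{2/5}
	\le\frac{25}9\Bigl(\frac89\Bigr)^{1/5}\le\frac{25}9\cdot\frac{44}{45}<\frac{87}{32},
\]
the maximum in $\eta$ being at $\frac53$. On the other hand, the convexity of $\log C_r$ and
\eqref{eq:values} give $C_{s+2}/C_s\ge C_6/C_4\ge\frac{87}{32}$. This proves \eqref{eq:step}.
\end{proof}

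\begin{theorem}[The sharp constant]\label{thm:main}
Let $X_1,\dots,X_N$ be independent, with $X_j$ in an interval of length $2a_j>0$. For every
real $r\ge3$ and every $y\in\mathbb R$,
\[
	\E|y\eps_0+S|^r\le\E|y\eps_0+\lambda_rR|^r .
\]
In particular $\E|S|^r\le C_r\,\E|R|^r$. For each $N$, no smaller constant is valid for all
ranges and laws.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:cubic} covers $3\le r\le4$. Let $r>4$ and $s=r-2$. When $r>6$ we may assume,
by induction, that the theorem holds at order $s$. By \eqref{eq:chord} the summands may be
taken to be coins.

\emph{Removing the shift.} For all $y$,
\[
	\E|y\eps_0+S|^s\le\E|y\eps_0+\lambda_rR|^s .
\]
For $r\le6$ this follows by applying Proposition~\ref{prop:one}(ii), at order $s$, to each
summand in turn. For $r>6$ it follows from the induction hypothesis and
$\lambda_s\le\lambda_r$. By mixing, $\eps_0$ may be replaced by $U$. Now \eqref{eq:da} shows
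that $\E|y\eps_0+\lambda_rR|^r-\E|y\eps_0+S|^r$ has, for $y\ge0$, the derivative
\[
	r(r-1)\,y\,\bigl[\E|yU+\lambda_rR|^s-\E|yU+S|^s\bigr]\ge0 .
\]
It therefore suffices to treat $y=0$.

\emph{Removing a summand.} We prove $D:=C_r\E|R|^r-\E|S|^r\ge0$ by induction on $N$. For $N=1$
this is the definition of $C_r$. For $N\ge2$ let $a_N$ be the smallest weight, and let $S',R'$
be the sums of the first $N-1$ terms. By \eqref{eq:da},
\[
	\frac{\partial_{a_N}D}{r(r-1)a_N}
	=C_r\,\E|R'+a_NU|^s-(1-m_N^2)\,\E|S'+a_N(U+m_N)|^s .
\]
After division by $a_N^s$, Lemma~\ref{lem:step} shows that this is nonnegative as long as
$0<a_N\le\max_{j<N}a_j$. So $D$ is at least its value at $a_N=0$, which is nonnegative by
induction.

For optimality, take $m_1$ maximising \eqref{eq:onecoin} and let $a_2,\dots,a_N\to0$.
\end{proof}

\begin{remark}[Relation to other comparisons]\label{rem:lit}
Under the same hypothesis on the ranges, Hoeffding \cite{hoeffding} bounds the exponential
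moments of $S$ by those of a centred Gaussian of variance $\sum a_j^2$. Pinelis
\cite{pinelis_normal} extends this to a class of functions which yields all absolute moments
of order $r\ge5$, and also to martingales. The Gaussian bound is better than
Theorem~\ref{thm:main} for many small summands, and weaker when one summand dominates. Pinelis
\cite{pinelis_asym} also obtains exact comparisons with identically distributed biased coins,
under a bound on the asymmetry of each summand. Theorem~\ref{thm:main} needs no such bound and
keeps the individual weights.
\end{remark}

\section{Consequences, and the range of orders}\label{sec:consequences}

Equal ranges give the exact worst-case cubic error of a sample mean.

\begin{corollary}\label{cor:mean}
Let $X_1,\dots,X_N$ be independent with values in $[0,1]$, and let $n=\lfloor N/2\rfloor$. Then
\[
	\E\Bigl|\sum_{j=1}^N(X_j-\E X_j)\Bigr|^3\le\binom{2n}{n}4^{-n}\cdot
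	\begin{cases}
		N^2/4,&N\ \text{even},\\
		N(2N-1)/8,&N\ \text{odd},
	\end{cases}
\]
with equality exactly for Bernoulli variables with parameter $\frac12$.
\end{corollary}

\begin{proof}
Take $a_j=\frac12$ in Theorem~\ref{thm:cubic}. The value of $\E|\Bin(N,\frac12)-\frac N2|^3$ is
the case $p=\frac12$ of \cite[Thm 3.3]{elezovic}; see also
\cite[Example 1.5]{mattner_shevtsova}.
\end{proof}

\begin{corollary}\label{cor:vector}
Let $r\ge3$, let the $X_j$ be as in Theorem~\ref{thm:main}, and let $v_1,\dots,v_N$ belong to
a real $L_r$ space or a real Hilbert space. Then
\[
	\E\Bigl\|\sum_j(X_j-\E X_j)v_j\Bigr\|^r\le C_r\,\E\Bigl\|\sum_ja_j\eps_jv_j\Bigr\|^r .
\]
\end{corollary}

\begin{proof}
In $L_r$, apply Theorem~\ref{thm:main} to the variables $X_jv_j(t)$ and integrate over $t$. A
finite-dimensional Hilbert space embeds isometrically in $L_r$ by means of Gaussian variables.
\end{proof}

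The restriction $r\ge3$ is forced by the classical lattice oscillation of binomial moments.
We include the short computation.

\begin{proposition}\label{prop:below}
Let $0<r<3$, $r\ne2$. Then $C_r=1$, but $\E|S|^r>\E|R|^r$ for some sum of identical coins.
Consequently, for $r>0$, inequality \eqref{eq:question} holds with $C=1$ for all sums if and
only if $r\in\{2,3\}$.
\end{proposition}

\begin{proof}
We have $1\le\lambda_r\le\lambda_3=1$. Take $a_j=1$ and $m_j=1/N$. Each coin has characteristic
function $\psi(t)=e^{it/N}(\cos t-\frac iN\sin t)$, and $\E S^2=N-1/N$. Let $\chi=1$ if $r>2$
and $\chi=0$ otherwise. By scaling,
$|u|^r=\kappa\int_0^\infty(\cos ut-1+\frac12\chi u^2t^2)\,t^{-r-1}dt$ for some $\kappa\ne0$.
Hence
\[
	\E|S|^r-\E|R|^r
	=\kappa\int_0^\infty\Bigl(\operatorname{Re}\psi(t)^N-\cos^Nt-\frac{\chi t^2}{2N}\Bigr)
	\frac{dt}{t^{r+1}} .
\]
On $[0,1]$ we have
$\operatorname{Re}\psi^N=\cos^Nt\,\bigl[1+t^2/(2N)+O(t^4/N+t^6)\bigr]$. This interval thus
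contributes $O(N^{r/2-2})$, which is $o(N^{-1/2})$ because $r<3$. On $[1,\infty)$ the term
with $\chi$ contributes $O(N^{-1})$.

For the rest, note that $\psi(t+\pi l)^N=(-1)^{l(N+1)}\psi(t)^N$. Both $\psi(u/\sqrt N)^N$ and
$\cos^N(u/\sqrt N)$ tend to $e^{-u^2/2}$, with a Gaussian majorant on
$|u|\le\frac\pi2\sqrt N$. By dominated convergence the integral equals
\[
	2(-1)^{N+1}\sqrt{\frac{2\pi}N}\sum_{l\ge1\ \mathrm{odd}}(\pi l)^{-r-1}+o(N^{-1/2}),
\]
which takes both signs. The last assertion follows from this, the comparison of variances at
$r=2$, Theorem~\ref{thm:cubic}, and $C_r>1$ for $r>3$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

A bias can raise an absolute moment in two ways. Above order three, one skewed coin does it
through its rare large value, and Theorem~\ref{thm:main} says that no sum does better. Below
order three (order two excepted), many slightly biased coins do it by moving the mean relative
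to the lattice. Both mechanisms stop working at $r=3$, where the fair coin is extremal for
every choice of ranges.

Two problems are not settled here. One is the best constant in \eqref{eq:question} for
$0<r<3$, $r\ne2$, which by Proposition~\ref{prop:below} exceeds the one-summand value. The
other is the best constant for prescribed weights when $r>3$. For $3<r\le4$, inequality
\eqref{eq:additive} bounds it by $1+(C_r-1)\sum a_j^r/\E|R|^r$, and it would be useful to have
an estimate of this kind at higher orders.

\begin{thebibliography}{99}

\bibitem{debruijn}
N. G. de Bruijn, C. van Ebbenhorst Tengbergen, D. Kruyswijk,
\emph{On the set of divisors of a number},
Nieuw Arch. Wiskunde (2) \textbf{23} (1951), 191--193.

\bibitem{egozcue}
M. Egozcue, L. Fuentes Garc\'ia, W.-K. Wong, R. Zitikis,
\emph{The smallest upper bound for the $p$th absolute central moment of a class of random
variables}, Math. Sci. \textbf{37} (2012), 125--131.

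\bibitem{elezovic}
N. Elezovi\'c,
\emph{Absolute moments of the binomial distribution folded at its mean},
preprint, \texttt{arXiv:2609.04416}, 2026.

\bibitem{erdos}
P. Erd\H os,
\emph{On a lemma of Littlewood and Offord},
Bull. Amer. Math. Soc. \textbf{51} (1945), 898--902.

\bibitem{figiel}
T. Figiel, P. Hitczenko, W. B. Johnson, G. Schechtman, J. Zinn,
\emph{Extremal properties of Rademacher functions with applications to the Khintchine and
Rosenthal inequalities}, Trans. Amer. Math. Soc. \textbf{349} (1997), 997--1027.

\bibitem{goldstein_reinert}
L. Goldstein, G. Reinert,
\emph{Stein's method and the zero bias transformation with application to simple random
sampling}, Ann. Appl. Probab. \textbf{7} (1997), 935--952.

\bibitem{haagerup}
U. Haagerup,
\emph{The best constants in the Khintchine inequality},
Studia Math. \textbf{70} (1981), 231--283.

\bibitem{hoeffding}
W. Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
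J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{jsw}
C. Jennings-Shaffer, D. R. Skinner, E. C. Waymire,
\emph{When fourth moments are enough}, \texttt{arXiv:1711.07288}.

\bibitem{ledoux_talagrand}
M. Ledoux, M. Talagrand,
\emph{Probability in Banach Spaces}, Springer, Berlin, 1991.

\bibitem{mattner_shevtsova}
L. Mattner, I. Shevtsova,
\emph{An optimal Berry--Esseen type theorem for integrals of smooth functions},
ALEA Lat. Am. J. Probab. Math. Stat. \textbf{16} (2019), 487--530; numbering as in
\texttt{arXiv:1710.08503}.

\bibitem{pinelis_normal}
I. Pinelis,
\emph{On normal domination of (super)martingales},
Electron. J. Probab. \textbf{11} (2006), 1049--1070.

\bibitem{pinelis_asym}
I. Pinelis,
\emph{Exact inequalities for sums of asymmetric random variables, with applications},
Probab. Theory Related Fields \textbf{139} (2007), 605--635.

\bibitem{utev}
S. A. Utev,
\emph{Extremal problems in moment inequalities}, in: Limit Theorems of Probability Theory,
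Trudy Inst. Mat. \textbf{5}, Nauka, Novosibirsk, 1985, 56--75 (in Russian).

\bibitem{whittle}
P. Whittle,
\emph{Bounds for the moments of linear and quadratic forms in independent variables},
Theory Probab. Appl. \textbf{5} (1960), 302--305.

\end{thebibliography}
\end{document}
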